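\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\mybox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\mathcal{P}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{PROJECTION-BASED FORWARD-BACKWARD SPLITTING ALGORITHMS FOR MONOTONE INCLUSION PROBLEMS WITHOUT UNIFORM CONTINUITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Zhou and Qin proved that their inertial hybrid and shrinking projection algorithms converge strongly to a zero of $F+G$ in a Hilbert space when $G$ is maximal monotone and $F$ is monotone and Lipschitz continuous. We prove that the same algorithms, with the same stepsize rule and no linesearch, converge strongly when $F$ is monotone and merely continuous. For the hybrid algorithm we also require $F$ to be bounded on bounded sets. If continuity is dropped, the iterates still converge in norm, and the residual at the limit is bounded by a multiple of the oscillation of $F$ there. Two counterexamples show that continuity cannot be weakened to hemicontinuity, and that the boundedness condition cannot be omitted for the hybrid algorithm, even for locally Lipschitz $F$. A variant that stores one extra half-space per halving of the stepsize needs no boundedness condition.
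\end{abstract}

\noindent\textbf{MSC.} 47H05, 47J25, 49J40, 65K15.

\section{Introduction}

Let $H$ be a real Hilbert space. The minimizers of $f+g$, where $f$ is a differentiable convex function on $H$ and $g$ is proper, convex and lower semicontinuous, are the points $x$ with $0\in\nabla f(x)+\partial g(x)$. This is the model case of the inclusion problem
\begin{equation}\label{P}
\text{find } x\in H \text{ such that } 0\in Fx+Gx, \tag{P}
\end{equation}
in which $F:H\to H$ is monotone and $G:H\to2^H$ is maximal monotone.

The forward-backward method of Passty~\cite{Passty} and Lions and Mercier~\cite{LM} treats $F$ by evaluation and $G$ by its resolvent. Monotonicity and Lipschitz continuity of $F$ are not enough for its convergence, and Tseng~\cite{Tseng} repaired this with a second evaluation of $F$.

\mybox{\textbf{Tseng (2000): Forward-Backward-Forward Splitting.}
\[
y_n=(I+\gamma_nG)^{-1}(x_n-\gamma_nFx_n),\qquad x_{n+1}=y_n-\gamma_n(Fy_n-Fx_n).
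\]}

In general this method converges only weakly. Norm convergence can be forced by projecting the starting point onto outer approximations of the solution set. The idea is due to Haugazeau~\cite{Haugazeau} and was developed by Solodov and Svaiter~\cite{SS}, Bauschke and Combettes~\cite{BC01}, and Nakajo and Takahashi~\cite{NT}. Their \emph{hybrid} projection methods use two half-spaces at each step. The \emph{shrinking} projection method of Takahashi, Takeuchi and Kubota~\cite{TTK} keeps all the half-spaces produced so far. Tan, Zhou and Qin~\cite{TZQ} combined both methods with Tseng's step, Polyak's inertial extrapolation~\cite{Polyak}, and the self-adaptive stepsize used by Gibali and Thong~\cite{GT}.

\mybox{\textbf{Tan, Zhou and Qin (2020): Inertial Projection Algorithms.}
Given $x_{-1}=x_0\in H$, $\gamma_0>0$ and $\mu\in(0,1)$, compute
\begin{equation}\label{step}
\left\{\begin{aligned}
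w_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\\
z_n&=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\Big\{\gamma_n,\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\Big\}
\quad(\gamma_{n+1}=\gamma_n\text{ if }Fw_n=Fy_n),\\
C_n&=\Big\{u:\|z_n-u\|^2\le\|w_n-u\|^2-\Big(1-\mu^2\frac{\gamma_n^2}{\gamma_{n+1}^2}\Big)\|w_n-y_n\|^2\Big\},\\
Q_n&=\{u:\ip{x_n-u}{x_n-x_0}\le0\}.
\end{aligned}\right.
\end{equation}
Then $x_{n+1}$ is the projection of $x_0$ onto $C_n\cap Q_n$ (hybrid) or onto $C_0\cap\dots\cap C_n$ (shrinking).}

Their main theorems state that, for $\alpha_n\in[0,1)$, both algorithms converge strongly to the solution nearest to $x_0$, provided that \eqref{P} is solvable and $F$ is Lipschitz continuous.

Much work has gone into removing the Lipschitz condition from splitting methods. In finite dimensions, continuity suffices when a linesearch is used; see Tseng~\cite{Tseng}, Bello Cruz and D\'iaz Mill\'an~\cite{BD}, Johnstone and Eckstein~\cite{JE}, and Sun, Zhang and Zhao~\cite{SZZ}. In infinite dimensions, the weak convergence theorems of~\cite{Tseng,JE} need the uniformity condition
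\begin{equation}\label{UC}
\|u_n-u_n'\|\to0\quad\Longrightarrow\quad\|Fu_n-Fu_n'\|\to0,
\end{equation}
for weakly convergent sequences in~\cite{Tseng} and for bounded sequences in~\cite{JE}. Mu\~noz Garc\'ia and Rold\'an~\cite{MR} recently obtained weak convergence of a forward-reflected-backward method for non-Lipschitz operators, again by a linesearch. Without a linesearch, Ou, Themelis and Latafat~\cite{OTL} treat locally Lipschitz operators. The work closest to ours is that of Wang, Liu and Yang~\cite{WLY}, who analyze Tseng's method with a self-adaptive stepsize for quasimonotone variational inequalities whose operator is uniformly continuous on $H$.

In infinite dimensions, \eqref{UC} is a real restriction. It already fails for monotone superposition operators on $L^2$ (Example~\ref{ex1}). We remove it, without changing the algorithms of~\cite{TZQ}. For solvable problems our results are the following.
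\begin{enumerate}[(1)]
\item The shrinking algorithm converges strongly to the nearest solution for every continuous monotone $F$. The hybrid algorithm does so for every continuous monotone $F$ that is bounded on bounded sets.
\item If continuity is omitted from (1), the iterates still converge in norm. The limit can differ from the nearest solution only if it is a point of discontinuity of $F$, and we bound its residual.
\item Both assertions of (1) are false for hemicontinuous $F$. The second is false without the boundedness condition, but this condition can be avoided by storing one extra half-space per halving of the stepsize.
\end{enumerate}
To our knowledge, these are the first strong convergence theorems for a Tseng-type method in infinite dimensions that allow an arbitrary maximal monotone $G$ and impose no uniformity on the continuity of $F$. We make no claim about rates.

The main difficulty lies in the hybrid algorithm. Its stepsizes may tend to zero and its sets are not nested, so the usual argument gives only weak cluster points, where continuity is of no use. We reverse the usual order of proof. Lemma~\ref{key} shows that monotonicity forces the iterates to converge in norm, whether or not the limit is a solution. The limit is identified afterwards.

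Section~\ref{sec2} collects the standard facts that we use. The convergence theorems are proved in Section~\ref{sec3}, and the examples are in Section~\ref{sec4}. Section~\ref{sec5} contains closing remarks.

\section{Preliminaries}\label{sec2}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $t_+=\max\{t,0\}$. The projection $\Proj_Cx$ onto a nonempty closed convex set $C$ is the unique point of $C$ with $\ip{\Proj_Cx-u}{\Proj_Cx-x}\le0$ for all $u\in C$.

A mapping $F:H\to H$ is \emph{hemicontinuous} if $t\mapsto\ip{F(x+ty)}{z}$ is continuous for all $x,y,z\in H$. The \emph{oscillation} of $F$ at $x$ is
\[
\osc F(x)=\lim_{\rho\downarrow0}\ \sup\{\|Fu-Fu'\|:\|u-x\|\le\rho,\ \|u'-x\|\le\rho\}.
\]
It vanishes exactly when $F$ is continuous at $x$. The next two lemmas can be found in~\cite[Chapters 20--25]{BC}.

\begin{lemma}\label{pre1}
Let $A:H\to2^H$ be maximal monotone.
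\begin{enumerate}[(i)]
\item The sets $Ax$, $A^{-1}(0)$ and $\overline{\dom A}$ are closed and convex.
\item Let $v_n\in Ay_n$. If $y_n\rightharpoonup y$ and $v_n\to v$, or if $y_n\to y$ and $v_n\rightharpoonup v$, then $v\in Ay$.
\item For $\gamma>0$, the resolvent $(I+\gamma A)^{-1}$ is a nonexpansive mapping defined on $H$. For each $x\in H$, $(I+\gamma A)^{-1}x\to\Proj_{\overline{\dom A}}\,x$ as $\gamma\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{pre2}
Let $F:H\to H$ be monotone and let $G:H\to2^H$ be maximal monotone.
\begin{enumerate}[(i)]
\item Every point of $H$ has a neighborhood on which $F$ is bounded.
\item $F$ has a maximal monotone extension $\overline F$, and $\overline F+G$ is maximal monotone.
\item If $F$ is hemicontinuous, in particular if it is continuous, then $\overline F=F$.
\end{enumerate}
\end{lemma}

We also need the Lagrange multiplier rule for affine constraints. It follows from Farkas' lemma and requires no constraint qualification.

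\begin{lemma}\label{pre3}
Let $f_1,f_2$ be continuous affine functions on $H$, possibly constant. Suppose that $C=\{f_1\le0\}\cap\{f_2\le0\}$ is nonempty, and let $x=\Proj_C0$. Then there are $a,b\ge0$ with $x+a\nabla f_1+b\nabla f_2=0$ and $af_1(x)=bf_2(x)=0$.
\end{lemma}

\section{Main Results}\label{sec3}

We use the following conditions. The first is in force throughout this section. The second is needed only in Theorem~\ref{thm1}.
\begin{description}
\item[(A1)] $G:H\to2^H$ is maximal monotone, $F:H\to H$ is monotone, and $\{\alpha_n\}$ is a bounded sequence of real numbers.
\item[(A2)] $F$ maps bounded sets to bounded sets.
\end{description}
Fix $\overline F$ as in Lemma~\ref{pre2} and put
\[
A=\overline F+G,\qquad\Omega=A^{-1}(0),\qquad\kappa=\sqrt{1+\mu^{-2}}.
\]
For continuous $F$ we have $A=F+G$, and $\Omega$ is the solution set of \eqref{P}. We do not assume that $\Omega$ is nonempty.

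Every algorithm in this section computes \eqref{step} and then sets
\begin{equation}\label{scheme}
x_{n+1}=\Proj_{D_n}x_0,
\end{equation}
where $D_n$ is the intersection of $C_n$, $Q_n$ and possibly some of the earlier sets $C_k$, $Q_k$. It stops if $D_n=\emptyset$. We call a run \emph{bounded} if it does not stop and $\{x_n\}$ is bounded.

\subsection{The Inertial Hybrid Projection Algorithm}

\mybox{\textbf{Algorithm 3.1: Inertial Hybrid Projection Algorithm~\cite{TZQ}.}\\
\textbf{Input:} $x_{-1}=x_0$, $\gamma_0>0$, $\mu\in(0,1)$, $\{\alpha_n\}$.\\
\textbf{For} $n\ge0$: compute \eqref{step} and \eqref{scheme} with $D_n=C_n\cap Q_n$.}

The first three lemmas hold for every scheme of the form \eqref{scheme}. The stepsizes are positive, because $Fw_n\ne Fy_n$ implies $w_n\ne y_n$, and they are nonincreasing. Put
\[
\mathcal N=\{n:\gamma_{n+1}<\gamma_n\},\qquad
v_n=\frac{w_n-z_n}{\gamma_n}=\frac{w_n-y_n}{\gamma_n}-(Fw_n-Fy_n).
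\]

\begin{lemma}\label{cut}
We have $v_n\in Ay_n$, and there is $\varepsilon_n\ge0$ such that
\begin{equation}\label{Cn}
C_n=\{u:\ip{v_n}{u-y_n}\le\varepsilon_n\}.
\end{equation}
If $n\in\mathcal N$, then $\varepsilon_n=0$ and
\begin{equation}\label{drop}
\|w_n-y_n\|\le\frac{\gamma_n}{\mu}\|Fw_n-Fy_n\|,\qquad\|v_n\|\le\kappa\|Fw_n-Fy_n\|.
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $y_n$, we have $(w_n-y_n)/\gamma_n-Fw_n\in Gy_n$. Hence $v_n\in Fy_n+Gy_n\subset Ay_n$. Set
\[
\varepsilon_n=\frac{\gamma_n}{2}\Big(\frac{\mu^2}{\gamma_{n+1}^2}\|w_n-y_n\|^2-\|Fw_n-Fy_n\|^2\Big).
\]
The stepsize rule gives $\varepsilon_n\ge0$, with equality for $n\in\mathcal N$. Expanding around $y_n$, we obtain
\[
\|z_n-u\|^2-\|w_n-u\|^2=\gamma_n^2\|Fw_n-Fy_n\|^2-\|w_n-y_n\|^2+2\gamma_n\ip{v_n}{u-y_n},
\]
and \eqref{Cn} follows. For $n\in\mathcal N$, the first inequality in \eqref{drop} comes from the stepsize rule. It implies the second, since monotonicity of $F$ gives
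$\|v_n\|^2\le\gamma_n^{-2}\|w_n-y_n\|^2+\|Fw_n-Fy_n\|^2$.
\end{proof}

The next lemma is the standard part of the analysis; compare~\cite{SS,BC01,TZQ}.

\begin{lemma}\label{basic}
For every $u\in Q_n$,
\begin{equation}\label{Q}
\|u-x_n\|^2\le\|u-x_0\|^2-\|x_n-x_0\|^2.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}[(i)]
\item The sequence $\{\|x_n-x_0\|\}$ is nondecreasing. In a bounded run, $x_{n+1}-x_n\to0$ and $w_n-x_n\to0$.
\item If $\Omega\ne\emptyset$, then the run is bounded and $\lim_n\|x_n-x_0\|\le\dist(x_0,\Omega)$. If equality holds, then $x_n\to\Proj_\Omega x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{Q} is the definition of $Q_n$ with the squares expanded. Taking $u=x_{n+1}$ and using the boundedness of $\{\alpha_n\}$ gives (i).

Let $\Omega\ne\emptyset$. By \eqref{Cn} and the monotonicity of $A$, every $C_n$ contains $\Omega$. Also $Q_0=H$. If $\Omega\subset Q_k$ for all $k\le n$, then $\Omega\subset D_n$. So $x_{n+1}$ exists, and $D_n\subset Q_{n+1}$ by the characterization of the projection. By induction, the run does not stop and $\Omega\subset Q_n$ for all $n$. Both remaining claims follow from \eqref{Q} with $u=\Proj_\Omega x_0$.
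\end{proof}

\begin{lemma}\label{cases}
Consider a bounded run and let $\gamma=\lim_n\gamma_n$.
\begin{enumerate}[(i)]
\item If $\gamma>0$, then $\Omega\ne\emptyset$ and $x_n,w_n,y_n,z_n\to\Proj_\Omega x_0$.
\item If $\gamma=0$ and $\{Fw_n-Fy_n\}$ is bounded, then $y_n-x_n\to0$ and $\liminf_n\|v_n\|<\infty$.
\item If the assumptions of (ii) hold and $x_n\to\bar x$, then $w_n,y_n,z_n\to\bar x$, $\bar x\in\dom G$, and $\dist(0,A\bar x)\le\kappa\osc F(\bar x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_{n+1}\in C_n$, Lemma~\ref{basic}(i) gives
\begin{equation}\label{wy}
\Big(1-\mu^2\frac{\gamma_n^2}{\gamma_{n+1}^2}\Big)\|w_n-y_n\|^2\le\|w_n-x_{n+1}\|^2\to0.
\end{equation}

(i) The factor on the left tends to $1-\mu^2$, so $w_n-y_n\to0$. The stepsize rule gives $\|Fw_n-Fy_n\|\le(\mu/\gamma)\|w_n-y_n\|$. Hence $v_n\to0$ and $z_n-y_n\to0$. Let $p$ be a weak cluster point of $\{x_n\}$. Then $p\in\Omega$ by Lemma~\ref{pre1}(ii), and therefore $\dist(x_0,\Omega)\le\|p-x_0\|\le\lim_n\|x_n-x_0\|$. Lemma~\ref{basic}(ii) now applies.

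(ii) The set $\mathcal N$ is infinite. For $n\in\mathcal N$ we bound $\|w_n-y_n\|$ by \eqref{drop}. For $n\notin\mathcal N$ we bound it by \eqref{wy}, where the factor equals $1-\mu^2$. Thus $w_n-y_n\to0$ along the whole sequence, and so $y_n-x_n\to0$. By \eqref{drop}, $\{v_n\}_{n\in\mathcal N}$ is bounded.

(iii) By (ii), $w_n\to\bar x$ and $y_n\to\bar x$. Also $z_n-y_n=\gamma_n(Fw_n-Fy_n)\to0$. Let $v$ be a weak cluster point of $\{v_n\}_{n\in\mathcal N}$. Then $v\in A\bar x$ by Lemma~\ref{pre1}(ii), and \eqref{drop} gives
$\|v\|\le\kappa\limsup_n\|Fw_n-Fy_n\|\le\kappa\osc F(\bar x)$.
\end{proof}

It remains to prove norm convergence when $\gamma_n\to0$. The following lemma does this, and it is the main tool of the paper. It makes no reference to \eqref{step} and assumes nothing about how deep the cuts $C_n$ are. Its proof starts from two familiar devices: the aggregation of cuts by Lagrange multipliers, as in bundle methods~\cite{Kiwiel}, and the averaging of monotonicity inequalities, as in ergodic theorems~\cite{Bruck,Passty}.

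\begin{lemma}\label{key}
Let $\{x_n\}$, $\{y_n\}$, $\{v_n\}$ be any sequences in $H$, and let $\varepsilon_n\ge0$. Define $C_n$ by \eqref{Cn} and $Q_n=\{u:\ip{x_n-u}{x_n-x_0}\le0\}$. Assume that
\begin{enumerate}[(a)]
\item $x_{n+1}=\Proj_{C_n\cap Q_n}x_0$ for all $n$, and $\{x_n\}$ is bounded;
\item $\ip{v_i-v_j}{y_i-y_j}\ge0$ for all $i,j$;
\item $y_n-x_n\to0$ and $\liminf_n\|v_n\|<\infty$.
\end{enumerate}
Then $\{x_n\}$ converges strongly.
\end{lemma}

\begin{proof}
After a translation, $x_0=0$. By \eqref{Q}, $\|x_n\|$ increases to a limit $r$. We may assume $r>0$, and we fix $n_0$ such that $x_n\ne0$ for $n\ge n_0$. Note that $\|y_n\|\to r$. Define the affine functions
\[
\ell_n(u)=\ip{x_n}{x_n-u},\qquad h_n(u)=\ip{v_n}{u-y_n}-\varepsilon_n,
\]
so that $Q_n=\{\ell_n\le0\}$ and $C_n=\{h_n\le0\}$. Let $d$ be the diameter of $\{y_n\}$. By (b),
\begin{equation}\label{mono}
h_i(y_j)+h_j(y_i)\le0,\qquad h_j(y_i)\le\ip{v_i}{y_i-y_j}\le d\|v_i\|\qquad\text{for all }i,j.
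\end{equation}
We proceed in four steps.

\medskip\noindent\emph{Step 1. A convergence criterion.}
The identity $2\ell_n(u)=\|x_n-u\|^2+\|x_n\|^2-\|u\|^2$ at $u=x_m$, together with $\ell_n(x_m)\le\ell_n(t)+r\|x_m-t\|$, gives
\begin{equation}\label{est}
\|x_n-x_m\|^2\le2\ell_n(t)+\big(r^2-\|x_n\|^2\big)+2r\|x_m-t\|\qquad\text{for all }t\in H.
\end{equation}
We claim that $\{x_n\}$ converges if there are points $t_n$, defined for large $n$, with
\begin{equation}\label{crit}
\limsup_n\|t_n\|\le r\qquad\text{and}\qquad\min\{\ell_n(t_m),\ell_m(t_n)\}\le0\quad\text{for all large }m,n.
\end{equation}
Indeed, the case $m=n$ gives $\|x_n-t_n\|^2\le\|t_n\|^2-\|x_n\|^2$, so $x_n-t_n\to0$. Given two large indices, name them so that $\ell_n(t_m)\le0$ and apply \eqref{est} with $t=t_m$. This shows that $\{x_n\}$ is a Cauchy sequence.

\medskip\noindent\emph{Step 2. Each $\ell_n$ is a nonnegative combination of the earlier cuts.}
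Lemma~\ref{pre3} gives $a_n,b_n\ge0$ such that
\[
-x_{n+1}=-a_nx_n+b_nv_n,\qquad a_n\ell_n(x_{n+1})=b_nh_n(x_{n+1})=0.
\]
The affine functions $\ell_{n+1}$ and $a_n\ell_n+b_nh_n$ have the same gradient and both vanish at $x_{n+1}$. Hence they are equal. Since $\ell_0=0$, we get
\[
\ell_n=\sum_{j<n}\lambda_{n,j}h_j,\qquad\lambda_{n,j}=b_j\prod_{j<i<n}a_i\ge0.
\]
Let $\Lambda_n=\sum_{j<n}\lambda_{n,j}$. Then $\Lambda_{n+1}=a_n\Lambda_n+b_n$, and $\Lambda_n>0$ for $n\ge n_0$ because $\ell_n\ne0$. For $n\ge m\ge n_0$, the share of the first $m$ cuts in $\ell_n$ is
\[
\pi_{n,m}=\frac1{\Lambda_n}\sum_{j<m}\lambda_{n,j}=\frac{\Lambda_m}{\Lambda_n}\prod_{m\le i<n}a_i.
\]
Since $a_n\Lambda_n\le\Lambda_{n+1}$, this share is nonincreasing in $n$.

\medskip\noindent\emph{Step 3. Suppose that $\lim_n\pi_{n,m}=0$ for every $m\ge n_0$.}
Put $t_n=\Lambda_n^{-1}\sum_{j<n}\lambda_{n,j}y_j$. Then
\[
\|t_n\|\le\pi_{n,m}\sup_j\|y_j\|+\sup_{j\ge m}\|y_j\|.
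\]
Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup_n\|t_n\|\le r$. By \eqref{mono},
\[
\Lambda_m\ell_n(t_m)+\Lambda_n\ell_m(t_n)=\sum_{i<n}\sum_{j<m}\lambda_{n,i}\lambda_{m,j}\big(h_i(y_j)+h_j(y_i)\big)\le0.
\]
So \eqref{crit} holds, and $\{x_n\}$ converges.

\medskip\noindent\emph{Step 4. Suppose that $\lim_n\pi_{n,m_0}>0$ for some $m_0\ge n_0$.}
Then $a_i>0$ for all $i\ge m_0$. For $n\ge m_0$, put $\beta_n=\prod_{m_0\le i<n}a_i^{-1}$. The number $\omega_j=\beta_n\lambda_{n,j}\ge0$ does not depend on the choice of $n\ge\max\{m_0,j+1\}$. Thus
\begin{equation}\label{agg}
\beta_n\ell_n=\sum_{j<n}\omega_jh_j\qquad(n\ge m_0).
\end{equation}
The sums $\sum_{j<n}\omega_j=\beta_n\Lambda_n=\Lambda_{m_0}/\pi_{n,m_0}$ are bounded. Hence the tails $T_n=\sum_{j\ge n}\omega_j$ are finite and tend to $0$. From \eqref{agg} and \eqref{mono} we obtain
\begin{equation}\label{tail}
\beta_n\ell_n(y_i)\le\beta_i\ell_i(y_i)+d\|v_i\|T_i\qquad(n\ge i\ge m_0).
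\end{equation}
At least one of the following three cases occurs.

\smallskip\emph{Case 1: $\beta_{n_k}\to\infty$ along a subsequence.}
Fix $i\ge m_0$. By \eqref{tail}, $\limsup_k\ell_{n_k}(y_i)\le0$. Then \eqref{est} gives $\limsup_k\|x_{n_k}-x_i\|\le\delta_i$, where $\delta_i=(2r\|x_i-y_i\|)^{1/2}$. Therefore $\|x_i-x_j\|\le\delta_i+\delta_j$ for $i,j\ge m_0$. Since $\delta_i\to0$, the sequence $\{x_n\}$ is Cauchy.

\smallskip\emph{Case 2: $0<\inf_n\beta_n\le\sup_n\beta_n<\infty$.}
By (c), there is a bounded subsequence $\{v_{i_k}\}$. Since $|\ell_i(y_i)|\le r\|x_i-y_i\|\to0$ and $T_i\to0$, inequality \eqref{tail} gives
\[
\limsup_{k\to\infty}\ \sup_{n\ge i_k}\ell_n(y_{i_k})\le0.
\]
By \eqref{est}, $\sup_{n\ge i_k}\|x_n-x_{i_k}\|\to0$. Again $\{x_n\}$ is Cauchy.

\smallskip\emph{Case 3: $\beta_{n_k}\to0$ along a subsequence.}
In this case $\beta_{n_k}\ell_{n_k}\to0$ uniformly on bounded sets. Put $s_{ij}=\omega_i\omega_jh_i(y_j)$. By \eqref{agg},
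\[
\sum_{i,j<n_k}(s_{ij}+s_{ji})=2\sum_{j<n_k}\omega_j\beta_{n_k}\ell_{n_k}(y_j)\to0.
\]
Every term $s_{ij}+s_{ji}$ is nonpositive by \eqref{mono}, so every term is zero. Thus the matrix $(s_{ij})$ is antisymmetric. Each row is absolutely summable, because $h_i$ is bounded on $\{y_j\}$, and each row has sum zero:
\begin{equation}\label{row}
\sum_{j\ge0}s_{ij}=-\lim_k\sum_{j<n_k}s_{ji}=-\omega_i\lim_k\beta_{n_k}\ell_{n_k}(y_i)=0.
\end{equation}
Next, $T_n>0$ for all $n\ge m_0$. Otherwise \eqref{agg} would give $\beta_n\ell_n=\beta_{n_k}\ell_{n_k}$ for all large $k$, and hence $\ell_n=0$, contrary to $x_n\ne0$. We can therefore average over the \emph{later} cuts and set $t_n=T_n^{-1}\sum_{j\ge n}\omega_jy_j$. Then $\limsup_n\|t_n\|\le r$. For $m,n\ge m_0$, \eqref{agg} and \eqref{row} give
\[
T_m\beta_n\ell_n(t_m)=\sum_{i<n}\sum_{j\ge m}s_{ij}=-\sum_{i<n}\sum_{j<m}s_{ij}.
\]
The last expression changes sign when $m$ and $n$ are exchanged. Hence $\ell_n(t_m)$ and $\ell_m(t_n)$ cannot both be positive. So \eqref{crit} holds, and $\{x_n\}$ converges.
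\end{proof}

\begin{theorem}\label{thm1}
Under (A1) and (A2), Algorithm 3.1 has the following properties.
\begin{enumerate}[(i)]
\item If the run is bounded, in particular if $\Omega\ne\emptyset$, then $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to one point $\bar x\in\dom G$, and
\[
\dist(0,A\bar x)\le\sqrt{1+\mu^{-2}}\ \osc F(\bar x).
\]
\item If $\Omega\ne\emptyset$ and $F$ is continuous, then $x_n\to\Proj_\Omega x_0$. It is enough that $F$ be continuous at each $x\in\dom G$ with $\|x-x_0\|<\dist(x_0,\Omega)$.
\item If $\Omega=\emptyset$ and $F$ is continuous at each point of $\dom G$, then either the algorithm stops or $\|x_n\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Proof of (i).}
If $\lim_n\gamma_n>0$, apply Lemma~\ref{cases}(i). So let $\gamma_n\to0$. The sequence $\{w_n\}$ is bounded, and hence so is $\{Fw_n\}$ by (A2). Fix $u\in\dom G$ and $g\in Gu$. Since $u=(I+\gamma_nG)^{-1}(u+\gamma_ng)$, we have
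\[
\|y_n-u\|\le\|w_n-u\|+\gamma_0\|Fw_n+g\|.
\]
Thus $\{y_n\}$ is bounded, and so is $\{Fy_n\}$ by (A2). Lemma~\ref{cases}(ii) now gives hypothesis (c) of Lemma~\ref{key}. Hypotheses (a) and (b) follow from Lemma~\ref{cut} and the monotonicity of $A$. Hence $\{x_n\}$ converges strongly, and Lemma~\ref{cases}(iii) completes the proof of (i).

\emph{Step 2. Proof of (ii).}
By Lemma~\ref{basic}(ii), $\|\bar x-x_0\|\le\dist(x_0,\Omega)$. If this inequality were strict, then $F$ would be continuous at $\bar x$. Since $A\bar x$ is closed, (i) would give $\bar x\in\Omega$, which contradicts the strict inequality. So equality holds, and $x_n\to\Proj_\Omega x_0$ by Lemma~\ref{basic}(ii).

\emph{Step 3. Proof of (iii).}
By (i), a bounded run would produce a point of $\Omega$. So if the algorithm does not stop, the nondecreasing sequence $\{\|x_n-x_0\|\}$ tends to infinity.
\end{proof}

\begin{remark}
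A mapping that is uniformly continuous on bounded sets satisfies (A2). Therefore Theorem~\ref{thm1}(ii) contains~\cite[Theorem 3.1]{TZQ}, and it also covers all H\"older continuous and all uniformly continuous $F$. In finite dimensions, (A2) follows from Lemma~\ref{pre2}(i). Alternatives of the type (iii) are known for projection methods built on the resolvent of the whole operator~\cite{SS,BC01}.
\end{remark}

\subsection{The Inertial Shrinking Projection Algorithm}

\mybox{\textbf{Algorithm 3.2: Inertial Shrinking Projection Algorithm~\cite{TZQ}.}\\
\textbf{Input:} $x_{-1}=x_0$, $\gamma_0>0$, $\mu\in(0,1)$, $\{\alpha_n\}$.\\
\textbf{For} $n\ge0$: compute \eqref{step} and \eqref{scheme} with $D_n=C_0\cap\dots\cap C_n$.}

Here $Q_0=H$ and $D_n\subset D_{k-1}\subset Q_k$ for $1\le k\le n$. Hence $D_n=\bigcap_{k\le n}(C_k\cap Q_k)$, as required in \eqref{scheme}.

Algorithm 3.2 will turn out not to need (A2), but it gains one constraint at every iteration. The following variant adds a permanent constraint only when the stepsize passes one of the levels $\gamma_0/2,\gamma_0/4,\dots$

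\mybox{\textbf{Algorithm 3.3: Inertial Hybrid Projection Algorithm with Checkpoints.}\\
\textbf{Input:} $x_{-1}=x_0$, $\gamma_0>0$, $\mu\in(0,1)$, $\{\alpha_n\}$.\\
Call $k\ge1$ a checkpoint if $\lfloor\log_2(\gamma_0/\gamma_k)\rfloor>\lfloor\log_2(\gamma_0/\gamma_{k-1})\rfloor$.\\
\textbf{For} $n\ge0$: compute \eqref{step} and \eqref{scheme}, where $D_n$ is the intersection of $C_n$, $Q_n$ and the sets $Q_k$ for all checkpoints $k\le n$.}

In Algorithm 3.3, $D_n$ is described by at most $2+\log_2(\gamma_0/\gamma_n)$ affine inequalities. If $F$ is $L$-Lipschitz, then $\gamma_n\ge\min\{\gamma_0,\mu/L\}$, so this number never exceeds $2+(\log_2(\gamma_0L/\mu))_+$.

\begin{theorem}\label{thm2}
Under (A1) alone, statements (i)--(iii) of Theorem~\ref{thm1} hold for Algorithms 3.2 and 3.3. In particular, both converge strongly to $\Proj_\Omega x_0$ whenever $F$ is continuous and $\Omega\ne\emptyset$.
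\end{theorem}

\begin{proof}
Steps 2 and 3 of the previous proof derive (ii) and (iii) from (i) without using (A2). So it suffices to prove (i). Consider a bounded run, and let $r=\lim_n\|x_n-x_0\|$. By Lemma~\ref{cases}(i), we may assume $\gamma_n\to0$.

There are infinitely many $k$ such that $x_m\in Q_k$ for all $m\ge k$. In Algorithm 3.2 every $k$ has this property. In Algorithm 3.3 every checkpoint has it, and there are infinitely many checkpoints because $\gamma_n\to0$. For such $k$, \eqref{Q} gives
\[
\sup_{m\ge k}\|x_m-x_k\|^2\le r^2-\|x_k-x_0\|^2.
\]
This is the usual estimate for shrinking projection methods, and it shows that $\{x_n\}$ converges strongly to some $\bar x$.

Then $w_n\to\bar x$, so $\{Fw_n\}$ is bounded by Lemma~\ref{pre2}(i). Consequently
\[
\|y_n-(I+\gamma_nG)^{-1}\bar x\|\le\|w_n-\bar x\|+\gamma_n\|Fw_n\|\to0.
\]
By Lemma~\ref{pre1}(iii), $\{y_n\}$ converges strongly. So $\{Fy_n\}$ is bounded as well, and Lemma~\ref{cases}(iii) gives (i).
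\end{proof}

\section{Examples}\label{sec4}

The first example gives operators that satisfy our hypotheses and violate \eqref{UC}. The other two show that the hypotheses are needed. In those two the iterates are computed exactly.

\begin{example}[Superposition operators]\label{ex1}
Let $H=L^2(0,1)$ and $Fu=\varphi\circ u$, where $\varphi:\mathbb R\to\mathbb R$ is continuous and nondecreasing with $|\varphi(t)|\le c(1+|t|)$. Then $F$ is monotone and satisfies (A2). It is continuous by the dominated convergence theorem, applied to dominated, almost everywhere convergent subsequences. So Theorems~\ref{thm1} and~\ref{thm2} apply, with any maximal monotone $G$.

Take $\varphi(t)=\sum_{k\ge1}2^k\min\{1,(t-2^k)_+\}$, which satisfies $0\le\varphi(t)\le2|t|$. Fix $u\in H$ and $\rho\in(0,1)$. Let $u_k$ and $u_k'$ equal $2^k$ and $2^k+1$, respectively, on $(0,\rho^24^{-k})$, and let both equal $u$ elsewhere. Then
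\[
u_k\rightharpoonup u,\qquad\|u_k-u\|\to\rho,\qquad\|u_k-u_k'\|=\rho2^{-k},\qquad\|Fu_k-Fu_k'\|=\rho.
\]
Thus $F$ violates \eqref{UC} along weakly convergent sequences, and it is not uniformly continuous on any ball.
\end{example}

\begin{example}[Hemicontinuity is not enough]\label{ex2}
\emph{Let $\mu\in(0,1)$, $\gamma_0>0$, $\alpha_n=0$ and $G=0$. There is a hemicontinuous monotone $F$ on $H=\mathbb R\times\ell^2$, satisfying (A2) and with $\Omega\ne\emptyset$, for which Algorithms 3.1--3.3 started at $0$ converge to a point outside $\Omega$.}
\end{example}

\begin{proof}
Replacing $(F,\gamma_0)$ by $(cF,\gamma_0/c)$ with $c>0$ does not change $\{x_n\}$. So we may take $\gamma_0=1/4$.

\emph{Step 1. The intended trajectory.}
Choose $M>0$ with $\rho:=\mu\sqrt{1+2/M^2}<1$. Put $s_0=0$ and
\begin{equation}\label{rec}
s_{n+1}=s_n+2\gamma_n(1-s_n),\qquad
\gamma_{n+1}=\mu\gamma_n\Big(\frac{4(1-s_n)^2+2M^2}{16\gamma_n^2(1-s_n)^2+2M^2}\Big)^{1/2}.
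\end{equation}
By induction, $0\le s_n<s_{n+1}<1$ and $0<\gamma_{n+1}\le\rho\gamma_n$. Hence $s_n\to s_\infty=1-\prod_n(1-2\gamma_n)<1$.

\emph{Step 2. The operator.}
Let $\{e_n\}_{n\ge0}$ be the standard basis of $\ell^2$ and $c_n=M(e_n+e_{n+1})$. For $u=(s,\xi)\in H$, put
\[
q_n(u)=\ip{c_n}{\xi}-2^{-n-1}(s-s_n)^2.
\]
Choose $\eta_n>0$ so that $\eta_n\le2^{-n-1}(s-s_n)^2$ for all $s\in\{s_m:m\ne n\}\cup\{1\}$, and $\eta_n\le M^2\gamma_{n-1}$ if $n\ge1$. Let
\[
\psi_n(t)=\int_{-\infty}^t\min\{1,(1+\tau/\eta_n)_+\}\,d\tau.
\]
This function is convex and $C^1$, vanishes exactly on $(-\infty,-\eta_n]$, and satisfies $0\le\psi_n'\le1$ and $\psi_n'(0)=1$. Define
\[
\theta(u)=\big(\psi_n(q_n(u))\big)_{n\ge0},\qquad f(u)=(s-1)^2+\|\theta(u)\|_{\ell^2}.
\]
Here $\theta(u)\in\ell^2$, because $0\le\psi_n(q_n(u))\le\eta_n+|\ip{c_n}{\xi}|$ and $\eta_n\le2^{-n-1}$.

The function $f$ is convex. Indeed, $\|\theta(u)\|$ is the supremum of $\sum_n\lambda_n\psi_n(q_n(u))$ over finitely supported $\lambda\ge0$ with $\|\lambda\|_{\ell^2}\le1$. Each $\psi_n$ is a supremum of affine functions with slopes in $[0,1]$. So $f$ is a supremum of finite sums $(s-1)^2+\sum_n\nu_nq_n(u)+\text{const}$ with $\nu_n\in[0,1]$. These are convex because $\sum_n2^{-n-1}=1$.

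For $u=(s,\xi)$ and $u'=(s',\xi')$ we have
\[
|\psi_n(q_n(u))-\psi_n(q_n(u'))|\le|\ip{c_n}{\xi-\xi'}|+2^{-n-1}(|s|+|s'|+2)|s-s'|.
\]
Hence $\theta$ and $f$ are Lipschitz on bounded sets. The same bound is a square-summable majorant for the difference quotients of $\theta$ in any fixed direction. By dominated convergence, $\theta$ is G\^ateaux differentiable, with derivative $h\mapsto\big(\psi_n'(q_n(u))\ip{\nabla q_n(u)}{h}\big)_n$.

Where $\theta(u)\ne0$, the chain rule shows that $\|\theta(\cdot)\|$ is G\^ateaux differentiable. Where $\theta(u)=0$, all the numbers $\psi_n'(q_n(u))$ vanish, so $\|\theta(\cdot)\|$ has G\^ateaux derivative $0$. Thus $F=\nabla f$ exists everywhere and satisfies (A2). It equals $\partial f$, so it is maximal monotone. By (A2) and Lemma~\ref{pre1}(ii), it is norm-to-weak continuous, and hence hemicontinuous. Since $f\ge(s-1)^2$ and $f(1,0)=0$, we have $(1,0)\in\Omega\subset\{s=1\}$.

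\emph{Step 3. The iterates.}
Suppose that $x_k=(s_k,0)$ for $k\le n$, that $C_k=\{s\ge s_{k+1}\}$ for $k<n$, and that the current stepsize is $\gamma_n$. We have $q_n(x_n)=0$ and $q_m(x_n)\le-\eta_m$ for $m\ne n$. Hence $\theta(x_n)=\psi_n(0)e_n$, and
\[
Fx_n=(2(s_n-1),c_n),\qquad y_n=(s_{n+1},-\gamma_nc_n).
\]
Since $\ip{c_m}{c_n}\ge0$, we have $q_m(y_n)\le-\eta_m$ for $m\ne n+1$. Also $q_{n+1}(y_n)=-M^2\gamma_n\le-\eta_{n+1}$. So $\theta(y_n)=0$ and $v_n=Fy_n=(2(s_{n+1}-1),0)$.

The stepsize rule now returns the number $\gamma_{n+1}<\gamma_n$ of \eqref{rec}. By Lemma~\ref{cut}, $C_n=\{s\ge s_{n+1}\}$. Since $Q_k=\{s\ge s_k\}$ for $1\le k\le n$, all three algorithms give $x_{n+1}=(s_{n+1},0)$. By induction, $x_n\to(s_\infty,0)\notin\Omega$.
\end{proof}

\begin{example}[Algorithm 3.1 needs (A2)]\label{ex3}
\emph{Let $\mu\in(0,1)$, $\gamma_0>0$ and $\alpha_n=0$. On $H=\ell^2$ there are a locally Lipschitz monotone $F$, a maximal monotone $G$ with $\Omega=\{0\}$, and a starting point for which the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly, but not strongly, to a point outside $\Omega$.}
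\end{example}

By Theorem~\ref{thm2}, Algorithms 3.2 and 3.3 converge to the solution of this problem. The construction uses a spiral along consecutive quarter circles, a device of Genel and Lindenstrauss~\cite{GL} that was also used by Hundal~\cite{Hundal}.

\begin{proof}
Let $\{e_k\}_{k\ge0}$ be the standard basis and let $x_0=e_0$. Let $G$ be the normal cone operator of $\{0\}$. For any $F$, we then have $\Omega=\{0\}$ and $y_n=0$.

\emph{Step 1. The spiral.}
For each $k\ge1$, divide the quarter of the unit circle from $e_k$ to $e_{k+1}$ into $2^{k+3}$ equal arcs. List all the division points in order as $\sigma_1=e_1,\sigma_2,\dots$, and let $\phi_n$ be the angle between $\sigma_n$ and $\sigma_{n+1}$. Then $\sum_n\phi_n^2=\pi^2/32<1/2$, so $\prod_n\cos^2\phi_n>1/2$. Put
\[
r_0=0,\quad p_0=0,\quad r_1=1,\qquad r_{n+1}=r_n/\cos\phi_n,\quad p_n=r_n\sigma_n\quad(n\ge1).
\]
Then $r_n$ increases strictly to a limit $R$ with $1<R^2<2$. Moreover $p_n\perp e_0$ and $p_n\rightharpoonup0$. We claim that
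\begin{equation}\label{spiral}
\ip{p_m}{p_n}\le\min\{r_m^2,r_n^2\},\qquad\ip{p_n}{p_{n+1}}=r_n^2.
\end{equation}
The equality is immediate. For the inequality we need $\ip{\sigma_m}{\sigma_n}\le r_m/r_n=\prod_{m\le j<n}\cos\phi_j$ when $1\le m<n$. On one quarter circle, this follows from $\cos(a+b)\le\cos a\cos b$ for $a,b\in[0,\pi/2]$. On consecutive quarter circles with common endpoint $\sigma_l$, it then follows from $\ip{\sigma_m}{\sigma_n}=\ip{\sigma_m}{\sigma_l}\ip{\sigma_l}{\sigma_n}$. In all other cases $\ip{\sigma_m}{\sigma_n}=0$.

Define
\[
u_n=\frac{e_0+p_n}{1+r_n^2},\qquad g_n=r_n^2e_0-p_n=(1+r_n^2)(e_0-u_n).
\]
Then $u_0=e_0$, and \eqref{spiral} gives
\begin{equation}\label{orth}
\ip{g_n}{u_n}=\ip{g_n}{u_{n+1}}=0.
\end{equation}

\emph{Step 2. Separating each $u_n$ from the others.}
Let $\tau_0=(1-\mu)/4$, let $\tau_n=R^{-2}$ for $n\ge1$, and put
\[
d_n=e_0+p_n-\tau_ng_{n+1}.
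\]
The sequence $\{d_n\}$ is bounded and $d_n\rightharpoonup0$. A direct computation gives
\[
E_{n,m}:=1-\ip{d_n}{u_m}=\frac{\big(r_m^2-\ip{p_n}{p_m}\big)+\tau_n\big(r_{n+1}^2-\ip{p_{n+1}}{p_m}\big)}{1+r_m^2}.
\]
Both brackets are nonnegative by \eqref{spiral}. Write $\Delta_n=r_{n+1}^2-r_n^2\in(0,1]$, so that $E_{n,n}=\tau_n\Delta_n/(1+r_n^2)$. We have $\tau_n/(1+r_n^2)<1/(1+R^2)$: the left side is less than $1/4$ for $n=0$, and at most $1/(2R^2)$ for $n\ge1$. Using \eqref{spiral} again, we find
\[
E_{n,m}\ge\frac{\tau_n(r_{n+1}^2-r_m^2)}{1+r_m^2}>E_{n,n}\quad(m<n),\qquad
E_{n,m}\ge\frac{\Delta_n}{1+R^2}>E_{n,n}\quad(m>n).
\]
In particular $E_{n,n}<1/2$. Hence there are numbers $t_n$ with
\begin{equation}\label{sep}
t_n\ge\tfrac12,\qquad\sup_{m\ne n}\ip{d_n}{u_m}\le t_n<\ip{d_n}{u_n}.
\end{equation}
We also have
\begin{equation}\label{dn}
\|d_n\|>\mu\sqrt{1+r_n^2}.
\end{equation}
For $n=0$ this follows from $\|d_0\|\ge1-\tau_0>\mu$. For $n\ge1$ we have $\tau_n>1/2$, and so
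\[
\|d_n\|^2\ge\|p_n+\tau_np_{n+1}\|^2\ge(1+\tau_n)^2r_n^2>2r_n^2\ge1+r_n^2.
\]

\emph{Step 3. The operator and the iterates.}
Define $\gamma_{n+1}=\mu\gamma_n\sqrt{1+r_n^2}/\|d_n\|$, which is less than $\gamma_n$ by \eqref{dn}, and set
\[
Fu=\sum_{n\ge0}\frac{(\ip{d_n}{u}-t_n)_+}{\ip{d_n}{u_n}-t_n}\cdot\frac{d_n}{\gamma_n(1+r_n^2)}.
\]
Each term is monotone and Lipschitz. Since $\{d_n\}$ is bounded, $d_n\rightharpoonup0$ and $t_n\ge1/2$, every point has a neighborhood on which all but finitely many terms vanish. So $F$ is monotone and locally Lipschitz. By \eqref{sep},
\[
F0=0,\qquad Fu_n=\frac{d_n}{\gamma_n(1+r_n^2)}.
\]

Suppose that $x_n=u_n$ and that the current stepsize is $\gamma_n$. Since $y_n=0$, the stepsize rule returns $\mu\|u_n\|/\|Fu_n\|=\gamma_{n+1}<\gamma_n$, and
\[
v_n=\frac{u_n}{\gamma_n}-Fu_n=\frac{\tau_n}{\gamma_n(1+r_n^2)}\,g_{n+1}.
\]
By Lemma~\ref{cut}, $C_n=\{u:\ip{g_{n+1}}{u}\le0\}$. By \eqref{orth}, $u_{n+1}$ lies on the boundary of $C_n$. Also $e_0-u_{n+1}$ is a positive multiple of $g_{n+1}$. Hence $\Proj_{C_n}e_0=u_{n+1}$. By \eqref{orth} again, $Q_n=\{u:\ip{g_n}{u}\le0\}$ and this set contains $u_{n+1}$. Therefore $x_{n+1}=u_{n+1}$.

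By induction, $x_n=u_n\rightharpoonup e_0/(1+R^2)\notin\Omega$. The convergence is not strong, because $\|x_n\|^2\to(1+R^2)^{-1}>(1+R^2)^{-2}$.
\end{proof}

\section{Conclusion}\label{sec5}

The projection algorithms of Tan, Zhou and Qin need neither Lipschitz nor uniform continuity. Continuity of $F$ suffices for the shrinking algorithm and for the variant with checkpoints. For the hybrid algorithm, continuity together with boundedness on bounded sets suffices. The examples show that hemicontinuity is too weak for all three algorithms, and that the boundedness condition separates the hybrid algorithm from the shrinking one. Lemma~\ref{key} does not depend on how the cuts are produced, so it may also be useful for other Haugazeau-type methods with vanishing stepsizes.

\begin{thebibliography}{99}
\bibitem{BC01} H. H. Bauschke and P. L. Combettes, \emph{A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces}, Math. Oper. Res., 2001, 26, 248--264.
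\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BD} J. Y. Bello Cruz and R. D\'iaz Mill\'an, \emph{A variant of forward-backward splitting method for the sum of two monotone operators with a new search strategy}, Optimization, 2015, 64, 1471--1486.
\bibitem{Bruck} R. E. Bruck, \emph{On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space}, J. Math. Anal. Appl., 1977, 61, 159--164.
\bibitem{GL} A. Genel and J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math., 1975, 22, 81--86.
\bibitem{GT} A. Gibali and D. V. Thong, \emph{Tseng type methods for solving inclusion problems and its applications}, Calcolo, 2018, 55, Article 49.
\bibitem{Haugazeau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.
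\bibitem{Hundal} H. S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal., 2004, 57, 35--61.
\bibitem{JE} P. R. Johnstone and J. Eckstein, \emph{Projective splitting with forward steps only requires continuity}, arXiv:1809.07180, 2018.
\bibitem{Kiwiel} K. C. Kiwiel, \emph{An aggregate subgradient method for nonsmooth convex minimization}, Math. Program., 1983, 27, 320--341.
\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 1979, 16, 964--979.
\bibitem{MR} F. Mu\~noz Garc\'ia and F. Rold\'an, \emph{Forward-reflected-backward algorithm with linesearch}, arXiv:2607.20113, 2026.
\bibitem{NT} K. Nakajo and W. Takahashi, \emph{Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups}, J. Math. Anal. Appl., 2003, 279, 372--379.
\bibitem{OTL} H. Ou, A. Themelis and P. Latafat, \emph{An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity}, arXiv:2609.15936, 2026.
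\bibitem{Passty} G. B. Passty, \emph{Ergodic convergence to a zero of the sum of monotone operators in Hilbert space}, J. Math. Anal. Appl., 1979, 72, 383--390.
\bibitem{Polyak} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys., 1964, 4(5), 1--17.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, \emph{Forcing strong convergence of proximal point iterations in a Hilbert space}, Math. Program., 2000, 87, 189--202.
\bibitem{SZZ} D. Sun, L. Zhang and W. Zhao, \emph{Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity}, arXiv:2607.07585, 2026.
\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, \emph{Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces}, J. Math. Anal. Appl., 2008, 341, 276--286.
\bibitem{TZQ} B. Tan, Z. Zhou and X. Qin, \emph{Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems}, arXiv:2004.04326, 2020.
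\bibitem{Tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim., 2000, 38, 431--446.
\bibitem{WLY} M. Wang, H. Liu and J. Yang, \emph{Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators}, arXiv:2506.07349, 2025.
\end{thebibliography}

\end{document}
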